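# On the Complexity of Uniform Optimality in Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy of a robust Markov decision process is uniformly optimal if it is optimal for every initial distribution. Benyamine et al. identified the compact convex uncertainty sets that admit such a policy for all rewards and discount factors. They asked for a characterization of the individual triples (uncertainty set, reward, discount factor) that admit a stationary one. We give this characterization for compact convex sets: a policy is uniformly optimal exactly when, from every initial distribution, it guarantees as much as a decision maker who knows the kernel. We then prove a matching lower bound. For polytopes and any fixed rational discount factor in $(0,1)$, the existence of a uniformly optimal stationary policy is complete for $\exists\forall\exists\mathbb R$, the third level of the real polynomial hierarchy. The problem becomes undecidable if we drop convexity, drop stationarity, or keep only deterministic initial distributions.

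## 1 Introduction

We consider robust Markov decision processes (RMDPs), in which a policy is judged by its worst discounted return over a set $\mathcal P$ of transition kernels. When $\mathcal P$ is compact, convex and s-rectangular (a product over states), one stationary policy is optimal for all initial distributions [5, 11, 15]. Such a policy is called *uniformly optimal*. Benyamine et al. [2] proved a converse: with at least two actions, no other compact convex set has this property for all rewards $r$ and discount factors $\gamma$.

In an application, however, $r$ and $\gamma$ are given, and a non-rectangular instance may well have a uniformly optimal policy. The characterization of the triples $(\mathcal P,r,\gamma)$ with a uniformly optimal stationary policy is left open in [2, Sections 3 and 5]. It is not clear that an effective answer exists, because the policy has to compete with all history-dependent policies. Suilen and Pérez [14] recently showed that, for polytopes, it is undecidable whether a history-dependent policy can guarantee a given threshold. For stationary policies, they showed that the threshold problem is $\exists\forall\mathbb R$-complete.

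We determine how far the results of [2] extend to individual triples. Our contributions are the following.

1) *A characterization.* For compact convex $\mathcal P$, a policy is uniformly optimal if and only if its worst-case return equals the least optimal return of a single kernel, for every initial distribution (Theorem 3.1). The condition involves no history-dependent competitors.

2) *A matching lower bound.* For polytopes and any fixed rational $\gamma\in(0,1)$, deciding whether a uniformly optimal stationary policy exists is $\exists\forall\exists\mathbb R$-complete (Theorem 3.2). This is one level above the stationary threshold problem. No polynomial-time computable criterion with two quantifier blocks exists unless the hierarchy collapses.

3) *Three undecidable variants.* The existence question is undecidable for sets of eight kernels. It is also undecidable for polytopes if we keep only deterministic initial distributions, or if we allow history-dependent policies (Theorem 4.1).

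In particular, for polytopes one can decide in polynomial space whether a stationary policy is optimal for *all* initial distributions, while no algorithm decides whether it is optimal for *one* given initial state.

**Notation.** We write $\Delta(\mathcal S)$ for the simplex over $\mathcal S$ and $\delta_s$ for the Dirac mass at $s$. Inequalities between vectors are componentwise.

## 2 Preliminaries

**Robust MDPs.** The state set $\mathcal S$ and action set $\mathcal A$ are finite. We are given rewards $r\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$, a discount factor $\gamma\in[0,1)$ and a nonempty compact set $\mathcal P\subseteq\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$. The kernel is chosen once and then stays fixed. Let $\Pi_{\mathsf H}$ and $\Pi_{\mathsf S}$ be the sets of history-dependent and stationary policies, both randomized. Under a kernel $P$, let $V^{\pi,P}\in\mathbb R^{\mathcal S}$ be the value function of $\pi$ and let $V^{\star,P}$ be the optimal value function.

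**Definition 2.1.** A policy $\pi$ is *optimal for* $\mu\in\Delta(\mathcal S)$ if it maximizes $\min_{P\in\mathcal P}\mu^\top V^{\pi,P}$ over $\Pi_{\mathsf H}$. It is *uniformly optimal* if it is optimal for every $\mu\in\Delta(\mathcal S)$.

We use the following standard facts [12]. Both $V^{\pi,P}$ and $V^{\star,P}$ are continuous in $P$. We have $V^{\pi,P}\leqslant V^{\star,P}$, with equality for some stationary $\pi$. The vector $V^{\star,P}$ is the least solution of $T^Pv\leqslant v$, where
$$(T^Pv)(s)=\max_{a\in\mathcal A}P_{sa}^\top(r_{sa}+\gamma v).$$

We also use Kuhn's theorem [1, 7]. A lottery over policies, which may depend on the initial state, is equivalent to one policy in $\Pi_{\mathsf H}$. Conversely, every policy is equivalent to a lottery over deterministic policies. Here equivalent means that the trajectories have the same law under every kernel.

**The real hierarchy.** The class $\exists\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of a sentence $\exists x\,\forall y\,\exists z\ \varphi(x,y,z)$. Here $x,y,z$ are real vectors and $\varphi$ is a Boolean combination of polynomial inequalities with integer coefficients. The classes $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ are defined in the same way. All three lie in PSPACE; see [13]. In our decision problems the data are rational, and polytopes are given by linear inequalities.

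## 3 Uniformly Optimal Policies for a Given Triple

A decision maker who is told the kernel can guarantee $\min_{P}\mu^\top V^{\star,P}$. These bounds, for all $\mu$ at once, are encoded by the closed convex set
$$\mathcal L=\operatorname{conv}\{V^{\star,P}:P\in\mathcal P\}+\mathbb R_+^{\mathcal S}.$$

**Theorem 3.1.** *Let $\mathcal P$ be compact and convex, and fix $r$ and $\gamma\in[0,1)$. For every $\pi\in\Pi_{\mathsf H}$, the following are equivalent:*

*(i) $\pi$ is uniformly optimal.*

*(ii) $\min_{P\in\mathcal P}\mu^\top V^{\pi,P}=\min_{P\in\mathcal P}\mu^\top V^{\star,P}$ for every $\mu\in\Delta(\mathcal S)$.*

*(iii) $V^{\pi,P}\in\mathcal L$ for every $P\in\mathcal P$.*

Thus a triple with compact convex $\mathcal P$ has a uniformly optimal stationary policy exactly when some $\pi\in\Pi_{\mathsf S}$ satisfies (iii).

The sufficiency of strong duality for optimality is known [4, Lemma 2]. The new part is its necessity for uniform optimality. In general, duality for history-dependent policies involves a prior over kernels [8]. Theorem 3.1 shows that, once a uniformly optimal policy exists, this prior can be taken to be a single kernel, which may depend on $\mu$.

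The proof is in Appendix A, and its idea is as follows. For almost every $\mu$, all worst-case kernels of $\pi$ have the same value vector $v$. On those kernels, the gain from playing one action and then restarting $\pi$ is affine in the kernel. Since no such deviation is profitable, the minimax theorem gives a kernel $\bar P$ with $T^{\bar P}v\leqslant v$.

**A matching lower bound.** The characterization has three quantifier blocks: there is a policy such that, for every kernel, there is a convex combination of optimal value functions below its value function. Our main result shows that all three are needed.

**Theorem 3.2.** *Fix a rational $\gamma\in(0,1)$. For inputs consisting of a polytope $\mathcal P$ and rewards $r$:*

*(i) Deciding whether a uniformly optimal stationary policy exists is $\exists\forall\exists\mathbb R$-complete.*

*(ii) Deciding whether a given rational stationary policy is uniformly optimal is $\forall\exists\mathbb R$-complete.*

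*Both lower bounds hold with two actions, rewards that depend only on the current state, and absorption of every trajectory within ten steps.*

**Corollary 3.3.** *Suppose that a polynomial-time algorithm maps each such input to an $\exists\forall$ sentence that is true exactly when a uniformly optimal stationary policy exists. Then $\exists\forall\exists\mathbb R=\exists\forall\mathbb R=\forall\exists\mathbb R$. The same holds for $\forall\exists$ sentences.*

Indeed, $\exists\forall\exists\mathbb R$ contains both second-level classes, and each of them consists of the complements of problems in the other.

Barring this collapse, the corollary excludes the most natural candidate criteria. The existence of a stationary policy and a kernel that form a saddle point from every state is an $\exists\forall$ sentence. The simultaneous solvability property of [4], on which the proofs in [2] rest, is a $\forall\exists$ sentence by linear programming duality.

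We outline the reduction, which is given in Appendices B and C. It starts from a sentence $\exists x\,\forall y\,\exists z\ f(x,y,z)=0$. The policy encodes $x$, and the adversary has three modes.

- The *check* mode forces the policy to lie on or below a strictly convex curve.
- The *challenge* mode produces a value vector that displays $x$ and an arbitrary $y$.
- The *witness* mode produces optimal value vectors that display a point of the curve, a vector $y$, and a penalty that vanishes only at solutions of $f=0$.

By strict convexity, a challenge vector belongs to $\mathcal L$ only if some witness has the same $x$ and $y$.

Evaluating polynomials with uncertain transitions is a known technique [6, 14]. The additional difficulty here is that every auxiliary state is a possible initial state, and that $\mathcal P$ contains all mixtures of the modes. Our gadgets satisfy condition (iii) of Theorem 3.1 at all states and for all mixtures.

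## 4 Undecidable Variants of Uniform Optimality

The upper bound in Theorem 3.2 uses a convex set, all initial distributions and a stationary policy. None of these can be given up.

**Theorem 4.1.** *The following problems are undecidable, even for $\gamma=2/3$ and rewards that depend only on the current state:*

*(i) Given a set $\mathcal P$ of eight kernels, decide whether a uniformly optimal stationary policy exists. The same holds for history-dependent policies.*

*(ii) Given a polytope $\mathcal P$, decide whether some stationary policy is optimal for every $\delta_s$, $s\in\mathcal S$. The same holds for deciding whether a given stationary deterministic policy is optimal for one given $\delta_s$.*

*(iii) Given a polytope $\mathcal P$, decide whether a uniformly optimal policy exists in $\Pi_{\mathsf H}$.*

Part (ii) concerns a relaxation proposed in [2, Section 5], and shows that its triples have no decidable characterization. Part (iii) contrasts with [2, Corollary 3.5]. When existence is required for all $r$ and $\gamma$, stationary and history-dependent policies lead to the same compact convex sets. For a single triple, the first problem is decidable and the second is not.

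The proofs are in Appendix D. For (i) and (ii), we store the counters of a machine in likelihood ratios between kernels. A policy that stops immediately is then optimal exactly when the machine never halts. Comparing counters through probabilities goes back to Freivalds [3], and it underlies undecidability results for partially observable MDPs [9]. For (iii), we use Theorem 3.1 to reduce from the threshold problem of [14].

## 5 Discussion

Table 1: Deciding whether one policy is optimal for all the listed initial distributions.

| Uncertainty set | Policy | Initial distributions | Complexity | Result |
|---|---|---|---|---|
| Polytope | Stationary | All | $\exists\forall\exists\mathbb R$-complete | Thm. 3.2 |
| Eight kernels | Stationary or history-dependent | All | Undecidable | Thm. 4.1(i) |
| Polytope | Stationary | Deterministic | Undecidable | Thm. 4.1(ii) |
| Polytope | History-dependent | All | Undecidable | Thm. 4.1(iii) |

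**Relation to dynamic programming.** For compact convex sets, uniform optimality and dynamic programming are equivalent when both are required for all $r$ and $\gamma$ [2, 4]. They differ for a single triple. Let $\theta\in[0,1]$ be uncertain and let a state $u$ have value $W(u)=-\theta$. Let another state offer a choice between $(1-\theta)W(u)$ and $-1/2$; Lemma B.1 turns this into an RMDP. The first action is optimal under every kernel. The robust Bellman equation chooses $\theta$ separately in the two states and selects the second action.

**Limitations.** Our results concern exact optimality for robust MDPs with static kernels. The hard instances have many zero transition probabilities. We do not treat approximate uniform optimality, or the triples of ambiguity-averse MDPs with a general risk measure.

## 6 Conclusion

For compact convex uncertainty, a policy is uniformly optimal exactly when it attains the known-kernel bound from every initial distribution. For polytopes, this makes the existence of a uniformly optimal stationary policy decidable, and the resulting $\exists\forall\exists\mathbb R$ bound is tight. Each of the three variants in Table 1 is undecidable, so further general results about them must restrict the instances or settle for sufficient conditions.

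## A Proof of Theorem 3.1

Write $D(\mu)=\min_{P\in\mathcal P}\mu^\top V^{\star,P}$. Every policy has worst-case return at most $D(\mu)$, so (ii) implies (i).

The set $\mathcal L$ is closed, convex and upward closed. By separation, $v\in\mathcal L$ if and only if $\mu^\top v\geqslant D(\mu)$ for all $\mu\in\Delta(\mathcal S)$. Hence (ii) and (iii) are equivalent.

It remains to prove that (i) implies (ii). Let $\pi$ be uniformly optimal.

**Step 1: a generic initial distribution.** The function
$$\phi(m)=\min_{P\in\mathcal P}m^\top V^{\pi,P},\qquad m\in\mathbb R^{\mathcal S},$$
is finite, concave and positively homogeneous. It is differentiable almost everywhere. By homogeneity, the full-support distributions at which it is differentiable are dense in $\Delta(\mathcal S)$. Fix such a $\mu$ and put $v=\nabla\phi(\mu)$.

If $P$ attains $\phi(\mu)$, then $m\mapsto m^\top V^{\pi,P}-\phi(m)$ is nonnegative and vanishes at $\mu$. Therefore
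$$V^{\pi,P}=v\quad\text{for every }P\text{ attaining }\phi(\mu).\tag{1}$$

**Step 2: deviations at time zero.** For $x\in\Delta(\mathcal S\times\mathcal A)$, define
$$G(x,P,w)=\sum_{s,a}\mu(s)\,x(s,a)\big[P_{sa}^\top(r_{sa}+\gamma w)-w(s)\big].$$
For $\varepsilon\in(0,1]$, let $\pi^\varepsilon$ be the following lottery. From the initial state $s$, with probability $\varepsilon x(s,a)$ it plays $a$ and then follows $\pi$, treating the next state as the initial one. With the remaining probability it follows $\pi$ from the start. For every $P$,
$$\mu^\top V^{\pi^\varepsilon,P}=\mu^\top V^{\pi,P}+\varepsilon\,G(x,P,V^{\pi,P}).$$

Let $P_\varepsilon$ minimize the left side. Since $\pi$ is optimal for $\mu$,
$$\mu^\top V^{\pi,P_\varepsilon}+\varepsilon\,G(x,P_\varepsilon,V^{\pi,P_\varepsilon})\leqslant\phi(\mu)\leqslant\mu^\top V^{\pi,P_\varepsilon}.$$
Thus $G(x,P_\varepsilon,V^{\pi,P_\varepsilon})\leqslant0$. This quantity is bounded, so $\mu^\top V^{\pi,P_\varepsilon}\to\phi(\mu)$ as $\varepsilon\to0$. Any limit point $P$ of $(P_\varepsilon)$ therefore attains $\phi(\mu)$. By (1) and continuity, $G(x,P,v)\leqslant0$.

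**Step 3: a single kernel.** We have shown that $\max_x\min_{P\in\mathcal P}G(x,P,v)\leqslant0$. The function $G(\cdot,\cdot,v)$ is affine in each argument, and $\mathcal P$ is compact and convex. The minimax theorem gives $\bar P\in\mathcal P$ such that $G(x,\bar P,v)\leqslant0$ for all $x$.

Since $\mu$ has full support, this means $T^{\bar P}v\leqslant v$, and so $V^{\star,\bar P}\leqslant v$. Consequently,
$$D(\mu)\leqslant\mu^\top v=\phi(\mu)\leqslant D(\mu).$$
The continuous functions $\phi$ and $D$ agree on a dense subset of $\Delta(\mathcal S)$, hence everywhere on it. This is (ii). □

## B Describing RMDPs by Value Equations

All our instances are built from *systems*. A system has a finite set of nodes and a rational polytope $\Omega$ of parameters. Each action $a$ at a node $s$ has an expression
$$\ell_{sa}(\omega)+\sum_{s'}p_{sas'}(\omega)\,W(s'),\qquad\omega\in\Omega.$$
The *payoff* $\ell_{sa}$ and the *weights* $p_{sas'}$ are rational affine functions, and the weights are nonnegative on $\Omega$. We duplicate actions so that all nodes have the same action set.

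For a stationary $\pi$, the vector $W^{\pi,\omega}$ solves the equations that set $W(s)$ equal to the $\pi$-average of the expressions at $s$. For a general policy, $W^{\pi,\omega}(s)$ is the sum of payoffs over all finite paths from $s$, each multiplied by the preceding weights and by the probabilities of the actions taken. We write $W^{\star,\omega}$ for the componentwise maximum over policies.

**Lemma B.1.** *Fix a rational $\gamma\in(0,1)$. Consider a system whose payoffs and weights determine $\omega$, and assume one of the following:*

*(a) the weights of every action sum to at most $3\gamma/4$;*

*(b) the system is acyclic.*

*In polynomial time one can construct an RMDP with a polytope $\mathcal P=\{P^\omega:\omega\in\Omega\}$ and rewards that depend only on the current state. Its states are the nodes and three absorbing states. At every node, $V^{\pi,P^\omega}(s)=\kappa_sW^{\pi,\omega}(s)$ for all $\pi$ and $\omega$, with constants $\kappa_s>0$. In case (a), $\kappa_s=1$.*

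*Proof.* In case (a), choose a rational $M>0$ with $|\ell_{sa}|\leqslant M$ on $\Omega$. Nodes have reward zero. The absorbing states $\oplus$, $\ominus$ and $\odot$ have per-period rewards $4M(1-\gamma)/\gamma$, $-4M(1-\gamma)/\gamma$ and $0$. From $(s,a)$, the process moves

- to the node $s'$ with probability $p_{sas'}/\gamma$;
- to $\oplus$ with probability $(1+\ell_{sa}/M)/8$, and to $\ominus$ with probability $(1-\ell_{sa}/M)/8$;
- to $\odot$ with the remaining probability.

The moves to absorbing states contribute exactly $\ell_{sa}$ to the value. This proves the identity.

The map $\omega\mapsto P^\omega$ is affine and injective on $\Omega$. Linear algebra gives an affine left inverse $\Lambda$. The conditions $\Lambda(P)\in\Omega$ and $P^{\Lambda(P)}=P$ then describe $\mathcal P$ by linear inequalities.

In case (b), let $C\geqslant1$ bound the total weight of every action. Let $h(s)$ be the length of the longest path from $s$, and put $\kappa_s=(\gamma/(2C))^{h(s)}$. Replace $\ell_{sa}$ by $\kappa_s\ell_{sa}$ and $p_{sas'}$ by $p_{sas'}\kappa_s/\kappa_{s'}$. This multiplies $W(s)$ by $\kappa_s$ and gives a system that satisfies (a). □

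The values of the absorbing states depend on neither the policy nor the kernel, so we ignore these states. Condition (iii) of Theorem 3.1 is invariant under positive rescaling of coordinates. Hence $\pi$ is uniformly optimal if and only if
$$\text{for every }\omega\in\Omega,\quad W^{\pi,\omega}\text{ dominates a convex combination of vectors }W^{\star,\omega'},\ \omega'\in\Omega.\tag{2}$$

## C Proof of Theorem 3.2

### C.1 Upper bounds

Let $\pi\in\Pi_{\mathsf S}$. By Theorem 3.1 and Carathéodory's theorem, $\pi$ is uniformly optimal if and only if the following holds. For every $P\in\mathcal P$ and every $v$ satisfying
$$v(s)=\sum_a\pi(s,a)P_{sa}^\top(r_{sa}+\gamma v)\qquad(s\in\mathcal S),$$
there are convex weights $\lambda_k$, kernels $P^k\in\mathcal P$ and vectors $v^k$, for $0\leqslant k\leqslant|\mathcal S|$, such that
$$T^{P^k}v^k\leqslant v^k\ \text{ for all }k,\qquad\sum_k\lambda_kv^k\leqslant v.$$
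This is a $\forall\exists$ sentence of polynomial size. Quantifying over $\pi$ gives an $\exists\forall\exists$ sentence.

### C.2 A normal form

We use a result of Schaefer and Štefankovič [13, Corollary 1.3]. Each level of the real hierarchy is unchanged if all variables range over $[-1,1]$ and the quantifier-free part is a negation-free combination of non-strict inequalities between arithmetic terms.

**Lemma C.1.** *Given an integer polynomial $f$ of degree at most four, it is $\exists\forall\exists\mathbb R$-hard to decide*
$$\exists x\in[0,1]^n\ \forall y\in[0,1]^n\ \exists z\in[0,1]^n:\quad f(x,y,z)=0.\tag{3}$$
*For $f$ independent of $x$, the problem is $\forall\exists\mathbb R$-hard.*

*Proof.* Start from a bounded sentence as above, of length $N$. Replace each atom $t\geqslant0$ by the number $t$, each conjunction by a minimum, and each disjunction by a maximum. The formula holds exactly when the resulting number is nonnegative. All intermediate values lie in $[-2^N,2^N]$.

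Add one variable to the last existential block for each intermediate value. Each arithmetic operation is an equation of degree at most two. The relation $u=\min(v,w)$ is equivalent to $(u-v)(u-w)=0$, $v-u\geqslant0$ and $w-u\geqslant0$. Maxima are treated symmetrically. Turn every inequality, including the final one, into an equation with a slack variable in $[0,2^{N+1}]$.

Rescale all variables to $[0,1]$ and let $f$ be the sum of the squares of the equations. Finally, pad the blocks to a common length $n\geqslant1$. □

### C.3 The construction

Given $f$, define, for $w=(\xi,\bar\xi,y,z)\in[0,1]^{4n}$,
$$\chi(u,\bar u)=(1+u)(1+\bar u)-2,\qquad F(w)=f(\xi,y,z)^2+\sum_{i=1}^n\chi(\xi_i,\bar\xi_i)^2.$$
The parameter is $\omega=(\theta,\alpha,\beta,w)\in\Delta(3)\times[0,1]^{4n}$. The numbers $\theta,\alpha,\beta$ are the shares of the witness, challenge and check modes. Put $\eta=\alpha+\beta=1-\theta$.

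**Polynomial nodes.** Write $F=\frac1J\sum_{j=1}^Jm_j$, where each $m_j$ is an integer multiple of a monomial of degree at most eight. Let $\mathcal G$ consist of $0$, the coordinates of $w$, the polynomial $F$, the terms $m_j$, and the terms obtained from each $m_j$ by removing its variable factors one at a time in a fixed order.

Let $B$ be the largest sum of absolute values of the coefficients of a member of $\mathcal G$, and put $H=2B+9$. Each $g\in\mathcal G$ has a node $[g]$, with
$$
\begin{aligned}
W([g])&=g(w)+H\eta&&\text{if }g\text{ is affine},\\
W([g])&=w_kW([g'])+(1-w_k)W([0])&&\text{if }g=w_kg'\text{ is a term of degree at least two, }g'\in\mathcal G,\\
W([F])&=\tfrac1J\textstyle\sum_jW([m_j]).
\end{aligned}
$$
By induction,
$$W([g])=g(w)+H\eta\qquad\text{for all }g\in\mathcal G.\tag{4}$$

**The other nodes.** Only the nodes $\mathsf d_i$ and $\bar{\mathsf d}_i$ below involve a choice. Let $x_i$ and $\bar x_i$ be the probabilities of action $1$ at these nodes. The expressions of actions $0$ and $1$ are obtained by setting this probability to $0$ and $1$. For $1\leqslant i\leqslant n$, define
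$$
\begin{aligned}
W(\mathsf c)&=H\beta,\qquad W(\mathsf t)=\theta\,W([F]),\\
W(\mathsf e_i)&=-y_i,\qquad W(\mathsf e_i')=y_i+(1-y_i)W(\mathsf e_i)=y_i^2,\\
W(\bar{\mathsf d}_i)&=\theta\,W([\bar\xi_i])+\alpha\bar x_i+\beta(2-\bar x_i),\\
W(\mathsf d_i)&=\theta\,W([\xi_i])+\alpha x_i+\beta\big[(1+x_i)W(\bar{\mathsf d}_i)+4-3x_i\big],\\
W(\mathsf k_i)&=\beta\,W(\mathsf d_i)-5\beta+(1-\beta)W(\mathsf c).
\end{aligned}
$$
The system is acyclic and has polynomial size. Its weights are nonnegative and its payoffs determine $\omega$, so Lemma B.1 applies. The longest path has at most nine edges, so absorption occurs within ten steps. We identify a stationary policy with $(x,\bar x)\in[0,1]^{2n}$.

**Two pure modes.** When $\theta=1$, the values do not depend on the policy. We denote this optimal value vector by $Z(w)$:

| Node | $[g]$ | $\mathsf c$ | $\mathsf t$ | $\mathsf e_i$ | $\mathsf e'_i$ | $\mathsf d_i$ | $\bar{\mathsf d}_i$ | $\mathsf k_i$ |
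|---|---|---|---|---|---|---|---|---|
| $Z(w)$ | $g(w)$ | $0$ | $F(w)$ | $-y_i$ | $y_i^2$ | $\xi_i$ | $\bar\xi_i$ | $0$ |

When $\beta=1$, the identity
$$(1+x_i)(2-\bar x_i)+4-3x_i=5-\chi(x_i,\bar x_i)\tag{5}$$
gives $W(\mathsf k_i)=-\chi(x_i,\bar x_i)$.

**Lemma C.2.** *If $\chi(x_i,\bar x_i)=0$, then for every $\omega$,*
$$W(\bar{\mathsf d}_i)\geqslant\theta\bar\xi_i+\eta\bar x_i,\qquad W(\mathsf d_i)\geqslant\theta\xi_i+\eta x_i,\qquad W(\mathsf k_i)\geqslant0.$$

*Proof.* The first inequality follows from (4) and $2-\bar x_i\geqslant\bar x_i$. Next,
$$W(\bar{\mathsf d}_i)\geqslant\beta(2-\bar x_i)\geqslant(2-\bar x_i)-2(1-\beta).$$
By (5), the bracket in $W(\mathsf d_i)$ is therefore at least $5-4(1-\beta)\geqslant1\geqslant x_i$. This proves the second inequality. It also gives
$$W(\mathsf d_i)\geqslant\beta\big(5-4(1-\beta)\big)\geqslant5-9(1-\beta).$$
Hence $W(\mathsf k_i)\geqslant(H-9)\beta(1-\beta)\geqslant0$. □

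### C.4 Correctness

**Proposition C.3.** *The policy $\pi=(x,\bar x)$ is uniformly optimal if and only if $\chi(x_i,\bar x_i)=0$ for every $i$ and*
$$\forall y\in[0,1]^n\ \exists z\in[0,1]^n:\quad f(x,y,z)=0.\tag{6}$$

*Proof.* **Step 1: sufficiency.** Fix $\omega=(\theta,\alpha,\beta,w)$ with $w=(\xi,\bar\xi,y,z)$. Choose $z^*$ with $f(x,y,z^*)=0$ and put $w^*=(x,\bar x,y,z^*)$. Then $F(w^*)=0$. We claim that
$$W^{\pi,\omega}\geqslant\theta Z(w)+\eta Z(w^*).$$

- At $[g]$, the difference of the two sides is $\eta\,(H+g(w)-g(w^*))\geqslant0$.
- At $\mathsf c$ the difference is $H\beta$, and at $\mathsf t$ it is $H\theta\eta$.
- At $\mathsf e_i$ and $\mathsf e_i'$ it is zero, since $w$ and $w^*$ have the same $y$.
- At $\mathsf d_i$, $\bar{\mathsf d}_i$ and $\mathsf k_i$, the inequality is Lemma C.2.

Thus (2) holds and $\pi$ is uniformly optimal.

For the remaining steps, assume that $\pi$ is uniformly optimal, so that (2) holds.

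**Step 2: the check mode.** Since $\chi(0,1)=0$, Lemma C.2 shows that $W^{\star,\omega'}(\mathsf k_i)\geqslant0$ for every $\omega'$. Applying (2) at a parameter with $\beta=1$ gives
$$\chi(x_i,\bar x_i)\leqslant0\qquad\text{for all }i.\tag{7}$$

**Step 3: the challenge mode.** Fix $y\in[0,1]^n$ and take a parameter $\omega$ with this $y$ and with $\alpha=1$. The vector $W^{\pi,\omega}$ vanishes at $\mathsf c$ and $\mathsf t$, and it equals $(x_i,\bar x_i)$ at $(\mathsf d_i,\bar{\mathsf d}_i)$. By (2),
$$W^{\pi,\omega}\geqslant\sum_l\lambda_lW^{\star,\omega^l}\tag{8}$$
for finitely many parameters $\omega^l$ and positive weights $\lambda_l$ that sum to one. The values at $\mathsf c,\mathsf t,\mathsf e_i,\mathsf e_i'$ do not depend on the policy. We read (8) at these nodes first.

At $\mathsf c$, it gives $\beta^l=0$ for all $l$. At $\mathsf t$, it gives $\theta^l(F(w^l)+H\eta^l)=0$ for all $l$. So each index $l$ satisfies
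$$\alpha^l=1,\qquad\text{or}\qquad\theta^l=1\ \text{ and }\ F(w^l)=0.\tag{9}$$

At $\mathsf e_i$ and $\mathsf e_i'$, it gives $\sum_l\lambda_ly_i^l\geqslant y_i$ and $\sum_l\lambda_l(y_i^l)^2\leqslant y_i^2$. Since $y_i\geqslant0$, these imply $\sum_l\lambda_l(y_i^l-y_i)^2\leqslant0$. Hence $y^l=y$ for all $l$.

**Step 4: extracting a witness.** Fix $i$, and let $u^l\in\mathbb R^2$ be the pair of values of $W^{\star,\omega^l}$ at $(\mathsf d_i,\bar{\mathsf d}_i)$. The function
$$\psi(u,\bar u)=\log(1+u)+\log(1+\bar u)$$
is strictly concave and strictly increasing in each coordinate.

In the first case of (9), $u^l=(1,1)$ and $\psi(u^l)=\log4$. In the second case, $u^l=(\xi_i^l,\bar\xi_i^l)$ and $\psi(u^l)=\log2$. By (7), (8) and concavity,
$$\log2\geqslant\psi(x_i,\bar x_i)\geqslant\psi\Big(\sum_l\lambda_lu^l\Big)\geqslant\sum_l\lambda_l\psi(u^l)\geqslant\log2.$$

All four inequalities are equalities. The first gives $\chi(x_i,\bar x_i)=0$. The last excludes the first case of (9). The middle two give $u^l=(x_i,\bar x_i)$ for all $l$.

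This holds for every $i$, so $\xi^l=x$. Together with $y^l=y$ and $F(w^l)=0$, it gives $f(x,y,z^l)=0$. Since $y$ was arbitrary, (6) holds. □

For each $x_i\in[0,1]$, the number $\bar x_i=(1-x_i)/(1+x_i)$ lies in $[0,1]$ and satisfies $\chi(x_i,\bar x_i)=0$. By Proposition C.3, a uniformly optimal stationary policy therefore exists if and only if (3) is true. This proves the lower bound in (i).

If $f$ does not depend on $x$, then the policy with $x_i=0$ and $\bar x_i=1$ for all $i$ is uniformly optimal if and only if (3) is true. This proves the lower bound in (ii). □

## D Proof of Theorem 4.1

Let $\gamma=2/3$. In all systems below, the weights of each action sum to at most $1/2$. We realize them as in Lemma B.1(a).

### D.1 Eight kernels

It is undecidable whether a two-counter machine halts when started with zero counters [10]. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

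**Step 1: a graph with zero tests only.** We turn the machine into a finite directed graph with an initial vertex $q_0$ and a halting vertex $q_f$. The graph acts on three integer counters $c\in\mathbb Z^3$. Each edge either adds a vector $u\in\{-1,0,1\}^3$ to $c$, or is a *test* of one counter. A path started with $c=0$ is *valid* if each tested counter is zero at the time of its test.

An increment is one update edge, and a zero branch is one test edge. The nonzero branch for counter $j\in\{1,2\}$ is the following sequence on fresh vertices, where $e_1,e_2,e_3$ are the unit vectors:

1. an edge with update $-e_j$;
2. a self-loop with update $e_3-e_j$, followed by a test of counter $j$;
3. a self-loop with update $e_j-e_3$, followed by a test of counter $3$.

Suppose that this sequence is entered with $c_j=m\geqslant0$ and $c_3=0$. It can be traversed validly only if $m\geqslant1$, and then exactly by taking each loop $m-1$ times. It ends with $c_j=m-1$ and $c_3=0$. Hence the machine halts if and only if there is a valid path from $q_0$ to $q_f$.

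**Step 2: the kernels.** The kernels are indexed by $I=\{0,*,\pm1,\pm2,\pm3\}$. The nodes are the vertices of the graph and two more nodes, $\mathsf{in}$ and $\mathsf{bet}$. The actions are listed below. Unlisted payoffs are zero.

| Action | Payoff | Successor and weight |
|---|---|---|
| Quit, at any node | $0$ | None |
| Edge with update $u$ | $0$ | Its head, with weight $2^{\pm u_j}/4$ in kernel $\pm j$ and $1/4$ in kernels $0,*$ |
| Test of counter $j$ | $4$ in kernel $0$; $-2$ in kernels $\pm j$ | Its head, with weight $1/4$ |
| Collect, at $q_f$ | $1$ in kernel $0$; $-1$ in kernel $*$ | None |
| Enter, at $\mathsf{in}$ | $0$ | $q_0$, with weight $0$ in kernel $*$ and $1/4$ otherwise |
| Bet on $i\in I$, at $\mathsf{bet}$ | $7$ in kernel $i$; $-1$ otherwise | None |

**Lemma D.1.** *Put $\Sigma^\pi(s)=\sum_{i\in I}W^{\pi,i}(s)$.*

*(a) If the machine does not halt, then $\Sigma^\pi(s)\leqslant0$ for every policy and every node.*

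*(b) If it halts, then some policy has $W^{\pi,i}(\mathsf{in})+W^{\pi,i}(\mathsf{bet})>0$ for all $i\in I$.*

*(c) If $W^{\pi,i}(\mathsf{bet})\geqslant0$ for all $i\in I$, then $W^{\pi,*}(\mathsf{in})+W^{\pi,*}(\mathsf{bet})=0$.*

*Proof.* Every policy has $\Sigma^\pi(\mathsf{bet})=0$ and $W^{\pi,*}(\mathsf{in})=0$. This gives (c).

For (a), it suffices by Kuhn's theorem to consider deterministic policies. From a vertex, such a policy follows a path that is infinite or ends with Quit or Collect. Suppose that the updates of the first $k$ edges sum to $c$. The accumulated weight is then $4^{-k}$ in kernels $0$ and $*$, and $4^{-k}2^{\pm c_j}$ in kernel $\pm j$. A test of counter $j$ at this point contributes
$$4^{-k}\big(4-2\cdot2^{c_j}-2\cdot2^{-c_j}\big)$$
to $\Sigma^\pi$. This is zero if $c_j=0$, and at most $-4^{-k}$ otherwise. Collect contributes zero. Hence $\Sigma^\pi\leqslant0$ at every vertex.

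After Enter, kernel $*$ drops out and all other contributions are multiplied by $1/4$. Up to this factor, Collect after $k$ edges now contributes $4^{-k}$. Any earlier failed test costs at least $4^{-(k-1)}$. So $\Sigma^\pi(\mathsf{in})>0$ exactly when the policy follows a valid path to $q_f$ and collects. This proves (a).

For (b), let $g_i$ be the value of such a policy at $\mathsf{in}$ in kernel $i$, and let $\bar g>0$ be the mean of the $g_i$. From $\mathsf{in}$, follow this policy with a small probability $\varepsilon>0$, and quit otherwise. From $\mathsf{bet}$, bet on $i$ with probability $(1+\varepsilon(\bar g-g_i))/8$. In kernel $i$, the two values are $\varepsilon g_i$ and $\varepsilon(\bar g-g_i)$. Their sum is $\varepsilon\bar g>0$. □

**Step 3: conclusion for (i).** If the machine does not halt, then by (a) no policy has a positive worst-case return from any distribution on the nodes. The stationary policy that always quits has return zero, so it is uniformly optimal.

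Suppose that the machine halts. A policy that is optimal for $\delta_{\mathsf{bet}}$ does at least as well as Quit, so it satisfies the hypothesis of (c). Its worst-case return from $(\delta_{\mathsf{in}}+\delta_{\mathsf{bet}})/2$ is then at most zero. By (b), this is not optimal. Hence no policy in $\Pi_{\mathsf H}$ is uniformly optimal. □

### D.2 Deterministic initial distributions

Extend the payoffs and weights of Section D.1 affinely to $\lambda\in\Delta(I)$, identifying kernel $i$ with the vertex $\delta_i$. Add nodes $\mathsf m_i$, for $i\in I$, and $\mathsf o$, with no choice of action:
$$W(\mathsf m_i)=64(1-\lambda_i),\qquad W(\mathsf o)=\tfrac18\Big[W(\mathsf{in})+W(\mathsf{bet})+\sum_{i\in I}\lambda_iW(\mathsf m_i)\Big].$$
The last sum equals $64(1-\|\lambda\|_2^2)$, which vanishes at the vertices.

**Step 1: the worst case at $\mathsf o$ is a vertex.** Fix $\lambda$, choose $i$ maximizing $\lambda_i$, and put $\tau=1-\lambda_i$. Then $1-\|\lambda\|_2^2\geqslant\tau$.

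In Section D.1, payoffs lie in $[-2,7]$ and weights lie in $[0,1/2]$. Moving from $\delta_i$ to $\lambda$ thus changes each payoff by at most $9\tau$ and each weight by at most $\tau/2$. The value of a deterministic policy at $\mathsf{in}$ or $\mathsf{bet}$ changes by at most
$$\sum_{k\geqslant0}(9+7k)2^{-k}\tau=32\tau.$$
The same bound holds for lotteries. Therefore $W^{\pi,\lambda}(\mathsf o)\geqslant W^{\pi,i}(\mathsf o)$ for every policy.

**Step 2: conclusion for (ii).** Suppose that the machine does not halt. By Lemma D.1(a), the optimal worst-case return is at most zero at $\mathsf o$ and at every node of Section D.1. Always quitting guarantees zero at these nodes. The values at $\mathsf m_i$ do not depend on the policy. So always quitting is optimal for every $\delta_s$.

Suppose that the machine halts. By Lemma D.1(b) and Step 1, the optimal worst-case return at $\mathsf o$ is positive. In particular, always quitting is not optimal for $\delta_{\mathsf o}$, which proves the second statement of (ii).

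Now let $\pi$ be stationary and optimal for $\delta_{\mathsf{bet}}$. Its continuation after $\mathsf o$ is $\pi$ itself, so Lemma D.1(c) gives $W^{\pi,*}(\mathsf o)=0$. Hence $\pi$ is not optimal for $\delta_{\mathsf o}$. This proves the first statement. □

### D.3 History-dependent policies

We use the following result of Suilen and Pérez [14, Corollary 40 and Section 1]. Consider an RMDP with states $\mathcal S_0$, two actions, discount factor $1/2$, rewards $R(s,a)\in\{-1,0,1\}$, an initial state $s_0$, and a nonempty polytope of kernels $\mathcal U=\{u:Eu\leqslant d\}$. It is undecidable whether some history-dependent policy $\sigma$ satisfies
$$V^{\sigma,u}(s_0)\geqslant0\qquad\text{for all }u\in\mathcal U.\tag{10}$$

**Step 1: the construction.** Let
$$\Omega=\{(\eta,\hat u,b):0\leqslant\eta\leqslant1,\ E\hat u\leqslant\eta d,\ |b|\leqslant\eta\}.$$
Since $\mathcal U$ is bounded, every point of $\Omega$ has $\hat u=\eta u$ for some $u\in\mathcal U$.

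At $s\in\mathcal S_0$, action $a$ has payoff $\eta(R(s,a)+1)$ and weights $\hat u_{sas'}/2$. Add three nodes with
$$W(\mathsf h)=8\eta,\qquad W(\mathsf n_\pm)=\eta\pm b.$$
Finally, add a node $\mathsf o$ with three actions:
$$
\begin{aligned}
\text{action }0:&\quad\tfrac14\big[\eta W(s_0)+(1-\eta)W(\mathsf h)-2\eta\big],\\
\text{actions }\pm:&\quad\tfrac14\big[(1\mp b)W(\mathsf n_\pm)-\eta\pm b\big]=\tfrac14\big[\pm b(2-\eta)-b^2\big].
\end{aligned}
$$

**Step 2: the criterion.** At nodes other than $\mathsf o$, all policies have nonnegative values. At $\mathsf o$, the action with the sign of $b$ has value $|b|(2-\eta-|b|)/4\geqslant0$. Hence $W^{\star,\omega}\geqslant0$ for every $\omega$. Moreover, $W^{\star,\omega}=0$ when $\eta=0$. By (2), a policy $\pi$ is therefore uniformly optimal if and only if
$$W^{\pi,\omega}(\mathsf o)\geqslant0\qquad\text{for all }\omega\in\Omega.\tag{11}$$

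**Step 3: conclusion for (iii).** Following $\sigma$ from $s_0$ gives
$$W(s_0)=\sum_{t\geqslant0}2^{-t}\eta^{t+1}\,\mathbb E^{\sigma,u}_{s_0}\big[R(S_t,A_t)+1\big]\geqslant V^{\sigma,u}(s_0)+2-8(1-\eta).$$
Here we used $1-\eta^{t+1}\leqslant(t+1)(1-\eta)$ and $0\leqslant R+1\leqslant2$. Equality holds at $\eta=1$.

Thus action $0$ followed by $\sigma$ has value at least $\eta V^{\sigma,u}(s_0)/4$ at $\mathsf o$, with equality at $\eta=1$. If $\sigma$ satisfies (10), this policy satisfies (11).

Conversely, let $\pi$ satisfy (11). Let $p$ be its probability of action $0$ when starting at $\mathsf o$, and let $\sigma$ be its continuation from $s_0$ after that action. Take $\eta=1$ and average (11) over $b\in\{-1,1\}$. This gives
$$p\,V^{\sigma,u}(s_0)-(1-p)\geqslant0\qquad\text{for all }u\in\mathcal U.$$
Hence $p>0$ and $\sigma$ satisfies (10). A uniformly optimal policy therefore exists if and only if (10) has a solution. □
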